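# Exact Impact-Based Fair-Ranking Policies in Optimal Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Impact-based fair ranking chooses a randomized ranking for each of $m$ users so as to maximize the Nash social welfare of $n$ items. Uehara, Nishimura, Sukegawa, and Takano proved that the optimum is attained by a mixture of at most $n$ deterministic ranking tensors. Each tensor holds a ranking for every user, so this exact representation is large, and their compact alternative is only approximately optimal. We show that exactness and compactness can be achieved together. For data with $L$-bit entries, an exactly optimal mixture of at most $n$ tensors can be stored in $O(n(L+\log(mn)))$ bits in total, weights included. Each user is served from this string and the user's own relevance scores. The string is computed in expected polynomial time and decoded in polynomial time. For $m>n$, we prove a matching lower bound for all decoders of this kind. For arbitrary real data, we show that randomly rounding a single dual vector attains the optimum, and indeed any Pareto-optimal impact vector, with at most $n$ components.

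## 1 Introduction

A two-sided platform decides through its rankings how clicks and revenue are divided among item providers. Fair division of these outcomes generally requires randomization, and it makes the right ranking for one user depend on the preferences of all the others. A server, however, handles one request at a time. Whatever it needs to know about the rest of the market must be computed in advance and stored. We ask how much storage an exactly optimal policy requires.

Singh and Joachims [17] formulated fairness of exposure as optimization over stochastic rankings, and Saito and Joachims [16] proposed maximizing the Nash social welfare of item impacts. Kletti et al. [11] gave short decompositions for a single query. The closest work to ours is that of Uehara et al. [18], who treat many users at once. Their main theorem [18, Theorem 3.2] realizes the optimal impacts with at most $n$ deterministic ranking tensors, and they show that $n$ tensors can be necessary. With $K$ displayed positions, these tensors contain $nmK$ ranking entries. They also propose mixtures of dual vectors, whose size does not depend on $m$. Their guarantees for dual mixtures are approximate, and their lossless compression of a learned mixture retains up to $n+1$ vectors of length $n$.

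Short descriptions of allocations have also been studied outside ranking. Vee et al. [19] recover an advertising allocation from a few dual values per contract, using strict convexity in the allocation variables, which our problem lacks. Cummings et al. [4] define coordination complexity, the number of bits that must be broadcast for every agent to compute its own part of a solution. This is essentially our storage model. For $m$ agents and $n$ coupling constraints, they reach accuracy $\epsilon$ with roughly $n\log(mn/\epsilon)$ bits by regularizing the objective, and they note that their results rely on approximation. Proportional allocation uses one weight per recipient [1, 13]. Cohen and Panigrahi [3] show that such a rule gives a $1-\epsilon$ approximation for Nash welfare and other objectives in the setting that corresponds to $K=1$. It reaches the optimum in the limit of an infinite exponent.

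Two obstacles stand between these results and an exact description of linear size. The first is ties. The optimal dual vector fixes each ranking only up to ties, which may occur for every user and must be resolved in the right proportions. The second is precision. An exact dual value or mixture weight can involve a product of $n-1$ input ratios, so even $O(n)$ such numbers need not fit in $O(n)$ machine words. We overcome both obstacles and obtain the following results.

1. **Exact representation in linear space.** An optimal mixture with at most $n$ components can be encoded in $O(n(L+\log(mn)))$ bits, for every $K$ and with no genericity assumption (Theorem 3.3). This keeps the conclusion of [18, Theorem 3.2] and reduces its storage from $nmK$ entries to $O(n)$ words.
2. **A matching lower bound.** For $m>n$, every exact scheme needs $\Omega(n(L+\log m))$ bits, however many components it uses (Proposition 3.4). This holds whenever the second position receives at most a fixed fraction, smaller than one, of the exposure of the first.
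3. **One dual vector for an exact optimum.** For real data, every Pareto-optimal impact vector is attained by rounding one dual vector with one shared random number (Theorem 4.1). Keeping $S$ components of this mixture on a regular grid gives impact error of order $1/S$, compared with the bound of order $\sqrt{\log n/S}$ for random subsampling in [18] (Proposition 4.2).

## 2 Setup and Storage Model

We follow the notation of [18] for the ranking problem and then specify what it means to store a policy.

### 2.1 Impact-Based Fair Ranking Problem

There are $m$ users and $n\ge2$ items. User $u$ has relevance vector $r_u=(r(u,i))_{i\in[n]}\ge0$. Position $k$ has exposure $e(k)$, where $1\ge e(1)\ge\dots\ge e(n)\ge0$ and $e(1)>0$. A top-$K$ display has $e(k)=0$ for $k>K$.

Let $\mathcal P^m$ be the set of deterministic ranking tensors, which assign a permutation matrix to each user, and let $\mathcal X=\operatorname{conv}(\mathcal P^m)$. The impacts and the welfare of a policy $X\in\mathcal X$ are

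$$
I_i(X)=\sum_{u=1}^m\sum_{k=1}^n e(k)\,r(u,i)\,X_{u,i,k},\qquad F_\eta(X)=\sum_{i=1}^n\log\big(\eta+I_i(X)\big),\tag{2.1}
$$

where $\eta>0$. The goal is to maximize $F_\eta$.

Write $\mathcal K=I(\mathcal X)$ for the impact polytope. For $\lambda\in\mathbb R^n_{>0}$, let $\mathcal F(\lambda)$ be the face of $\mathcal K$ on which $\lambda^\top y$ is maximal. By strict concavity in the impacts, all optimal policies have the same impact vector $y^\star$. First-order optimality gives

$$
y^\star\in\mathcal F(\lambda^\star),\qquad \lambda_i^\star:=\frac1{\eta+y_i^\star}.\tag{2.2}
$$

We call $\lambda_ir(u,i)$ the *score* of item $i$ for user $u$. A tensor *sorts by* $\lambda\ge0$ if it lists every user's items in nonincreasing order of score. By the rearrangement inequality, such a tensor maximizes $\lambda^\top I(X)$ over $\mathcal X$.

### 2.2 Serving Schemes

An instance is an *$L$-bit instance* if $\eta$, all $e(k)$, and all $r(u,i)$ are multiples of $2^{-L}$ in $[0,1]$.

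A *serving scheme* consists of an encoder and a decoder. The encoder maps an instance to a bit string $\sigma$. The decoder receives $\sigma$, one relevance vector, and a uniform random number $U\in[0,1)$, and returns a ranking. It has no other access to the instance.

Running the decoder on $r_1,\dots,r_m$ with a common $U$ gives a random tensor. Its possible values are the *components* of the induced policy, and its expectation is that policy. The scheme is *exact* if the induced policy is always optimal. Impacts depend only on per-user marginals, so a server may draw $U$ afresh for every request.

## 3 Exact Compression to Linear Space

We first introduce a family of $n$-component mixtures that covers the optimal face. We then state the main theorem and its lower bound, and finally describe the encoding. The proofs are in Appendix A.

### 3.1 Mixtures Generated by Rounding

A *lattice rule* is a map $P:\mathbb Z^n\to\mathcal P^m$ with $P(z+\mathbf 1)=P(z)$. Its *rounded mixture* at $\theta\in\mathbb R^n$ serves $P(\lfloor\theta+U\mathbf 1\rfloor)$, with the floor taken coordinatewise. Define

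$$
v(z):=I(P(z)),\qquad g(\theta):=\mathbb E\,v(\lfloor\theta+U\mathbf 1\rfloor).\tag{3.1}
$$

For $z^0\in\mathbb Z^n$ and a permutation $\pi$ of $[n]$, put

$$
z^k:=z^0+\mathbf 1_{\{\pi(1),\dots,\pi(k)\}},\qquad \Delta(z^0,\pi):=\{z^0+\phi:\ 1\ge\phi_{\pi(1)}\ge\dots\ge\phi_{\pi(n)}\ge0\}.
$$

These simplices form the Freudenthal triangulation of $\mathbb R^n$ [8]. The following formula is the interpolation familiar from the Lovász extension [14].

**Lemma 3.1 (Rounded mixtures).** *Every rounded mixture has at most $n$ components and is unchanged when a multiple of $\mathbf 1$ is added to $\theta$. The map $g$ is continuous, and on $\Delta(z^0,\pi)$ it satisfies*

$$
g(z^0+\phi)=v(z^0)+\sum_{k=1}^n\phi_{\pi(k)}\big(v(z^k)-v(z^{k-1})\big).\tag{3.2}
$$

Fix $\lambda>0$, a positive integer $D$, and *offsets* $a_{ui}\in[0,D)$. The *tie-breaking rule* is the lattice rule that ranks the items of user $u$ in decreasing lexicographic order of

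$$
\big(\lambda_ir(u,i),\ z_i+a_{ui},\ -i\big).\tag{3.3}
$$

Raising $z_i$ can only move item $i$ up, and it preserves the relative order of the other items. Hence

$$
v_i(z+\mathbf 1_{\{i\}})\ge v_i(z),\qquad v_j(z+\mathbf 1_{\{i\}})\le v_j(z)\quad(j\ne i).\tag{3.4}
$$

**Proposition 3.2 (Rounded mixtures cover the face).** *For the tie-breaking rule with any offsets in $[0,D)$, and for every $y\in\mathcal F(\lambda)$, there is $\theta\in[0,nD]^n$ with $g(\theta)=y$.*

Mixtures of priority orders are a classical way to realize points of polymatroids and feasible allocation rules [2, 6]. Here all the orders and all their weights come from one vector $\theta$. Moreover, the offsets are arbitrary, and we will choose them so that the components differ in very few places.

### 3.2 Exact Representation of Optimal Size

**Theorem 3.3 (Exact optimum in linear space).** *There is a serving scheme with the following properties on every $L$-bit instance.*

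1. *The induced policy $X^{\mathrm{cmp}}$ has at most $n$ components, and every optimal policy $X^\star$ satisfies*
$$I(X^{\mathrm{cmp}})=I(X^\star),\qquad F_\eta(X^{\mathrm{cmp}})=F_\eta(X^\star).$$
2. *The stored string has $O(n(L+\log(mn)))$ bits.*
3. *The encoder never errs and runs in expected time polynomial in $m$, $n$, and $L$. The decoder runs in time polynomial in $n$, $L$, and $\log m$.*

Thus the whole mixture occupies, up to a constant factor, the space of one vector of $n$ words of $L+\log(mn)$ bits. The next result shows that this is the right size.

**Proposition 3.4 (Worst-case tightness).** *Fix $m>n\ge2$, $L$, $\eta$, and exposures with $c:=1-e(2)/e(1)>0$. Every scheme that is exact on the $L$-bit instances with these parameters stores, on some instance, at least*

$$
\frac12\Big\lfloor\frac n2\Big\rfloor\Big(L+\log_2\frac{cm}{30}\Big)-1\tag{3.5}
$$

*bits. This holds even if the decoder knows the fixed parameters and may use unlimited time and any number of components.*

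For $K=1$ we have $c=1$. For the weights $e(k)=1/\log_2(k+1)$ used in [18], we have $c\approx0.37$ for every $K\ge2$. In these settings the storage complexity of exact fair ranking is therefore $\Theta(n(L+\log m))$ when $m>n$.

### 3.3 Constructive Compression

The scheme has three ingredients. The first makes Proposition 3.2 algorithmic.

**Proposition 3.5 (Computing the rounding vector).** *Given an $L$-bit instance, rational $\lambda$ and offsets, the integer $D$ in binary, and a rational $y\in\mathcal F(\lambda)$, one can find a rational $\theta\in[0,nD]^n$ with $g(\theta)=y$ in polynomial time.*

The reason is that a natural correction step for $\theta$ has doubly stochastic Jacobians. It is therefore nonexpansive, which makes the solution set convex and supplies a separation oracle.

The second ingredient stores $\lambda^\star$ implicitly. The *tie graph* on $[n]$ joins distinct items $i$ and $j$ if $\lambda_i^\star r(u,i)=\lambda_j^\star r(u,j)>0$ for some user $u$. A *labeled forest* consists of a spanning tree of each connected component, with each edge labeled by one such pair $(r(u,i),r(u,j))$. The next lemma adapts the standard recovery of Fisher-market prices from a forest of tight edges [7, 15].

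**Lemma 3.6 (Recovering the dual optimum).** *For an $L$-bit instance, $\lambda^\star$ and $y^\star$ are rational and computable in polynomial time. They can also be computed in polynomial time from only $\eta$, a labeled forest, and the impact vector of any tensor that sorts by $\lambda^\star$.*

The third ingredient stores the mixture weights implicitly. Random perturbation is a common way to make ties rare in price-based allocation [5, 10]. We perturb only the second key in (3.3), so no welfare is lost, and we generate the perturbation by polynomial hashing [20], so it has a short description.

Let $M=\max\{2^L,36m^2n^5\}$ and let $W\in(M,2M]$ be prime. Choose independently and uniformly an element $\beta\in\mathbb F_W$ and a polynomial $H$ over $\mathbb F_W$ of degree less than $4n$. For an $L$-bit relevance vector $r$, define

$$
a(r,i):=H\Big(i+\sum_{j=1}^n(2^Lr_j)\beta^j\Big)\in\{0,\dots,W-1\}.\tag{3.6}
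$$

We use the tie-breaking rule with $\lambda=\lambda^\star$, $D=W$, and $a_{ui}=a(r_u,i)$.

A *type* is a relevance vector held by at least one user. Users of the same type receive the same ranking. Given $z^0$, take the ranking of each type under $P(z^0)$. Cut it between every two consecutive items, unless they have equal scores and their second keys differ by at most one. The resulting pieces with at least two items are the *blocks at $z^0$*. Each is counted once for its type.

**Lemma 3.7 (Few unresolved ties).** *With probability at least $1/2$ over $(\beta,H)$, the blocks at $z^0$ have total size less than $6n$ simultaneously for all $z^0\in\{0,\dots,nW\}^n$.*

The bound must be uniform because the relevant $z^0$ depends on the hash function. During rounding, only items inside blocks can move. Storing the blocks therefore lets the decoder rebuild the linear system (3.2) and solve for the weights itself.

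**Algorithm 1: Exact encoding and serving**

*Encoder.*

1. Compute $\lambda^\star$, $y^\star$, a labeled forest, and the prime $W$.
2. Draw $(\beta,H)$ and find $\theta\in[0,nW]^n$ with $g(\theta)=y^\star$. Set $z^0=\lfloor\theta\rfloor$ and choose $\pi$ with $\theta\in\Delta(z^0,\pi)$. Repeat this step until the blocks at $z^0$ have total size less than $6n$.
3. Store $n,L,\eta,e,W,\beta,H,z^0,\pi,v(z^0)$, and the forest. For each block, also store its first position, the number of users of its type $r$, and the triple $(i,r_i,a(r,i))$ for each of its items.

*Decoder.*

4. On loading the string, recover $\lambda^\star$, $y^\star$, and $v(z^1),\dots,v(z^n)$. Use a deterministic linear programming algorithm to find $\theta'\in\Delta(z^0,\pi)$ with $g(\theta')=y^\star$.
5. For a request with relevance vector $r$, set $z=\lfloor\theta'+U\mathbf 1\rfloor$, compute the offsets (3.6), and sort by (3.3).

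## 4 Deployment via a Single Dual Vector

We now allow arbitrary real data and count stored numbers instead of bits. In this model the dual vector and the tie-breaking vector can be merged, and hashing is unnecessary. The proofs are in Appendix B.

### 4.1 Rounding the Dual Vector

Let $X(\lambda)$ be the tensor that sorts by $\lambda$ and breaks ties in favor of smaller indices. For $q>1$, the *dual rule* is the lattice rule

$$
P_q(z):=X\big((q^{z_1},\dots,q^{z_n})\big).
$$

Write $X^{q,\theta}$ for its rounded mixture. To serve user $u$, one draws $U$ and selects the top $K$ items according to

$$
q^{\lfloor\theta_i+U\rfloor}\,r(u,i).\tag{4.1}
$$

This takes $O(n\log(K+1))$ operations on real numbers.

**Theorem 4.1 (One dual vector suffices).** *For every instance there is $q_0>1$ with the following property. For every $q\in(1,q_0]$ and every Pareto-optimal $y\in\mathcal K$, there is $\theta\in\mathbb R^n$ with $\theta_n=0$ such that*

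$$
I(X^{q,\theta})=y.
$$

*In particular, this holds for $y=y^\star$. Moreover, for every $q>1$ and every $y\in\mathcal K$, some $\theta$ satisfies $I(X^{q,\theta})\ge y/q$ coordinatewise. Each policy $X^{q,\theta}$ has at most $n$ components.*

This strengthens [18, Theorem 3.2] for all real instances: the $n$ components and their weights are determined by $q$ and $n-1$ further numbers. For fixed $q$, the map $\theta\mapsto I(X^{q,\theta})$ is Lipschitz by (3.2). No Lipschitz family with fewer parameters covers every Pareto frontier, since for $m=K=1$ and $r\equiv1$ the frontier is a simplex of dimension $n-1$.

The policy $X^{q,\theta}$ is a finite dual mixture in the sense of [18]. It is therefore defined for unseen users, and for $y=y^\star$ the transfer guarantee of [18, Theorem C.2] applies with zero optimization error.

### 4.2 Compression by Regular Subsampling

To reduce the number of components to $S$, restrict $U$ to a grid:

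$$
\hat X_S:=\frac1S\sum_{s=0}^{S-1}P_q\big(\lfloor\theta+(s/S)\mathbf 1\rfloor\big).
$$

Let $B_i$ be the largest impact of item $i$ in a component of $X^{q,\theta}$.

**Proposition 4.2 (Deterministic subsampling).** *Suppose that $I(X^{q,\theta})=y^\star$. Then*

$$
|I_i(\hat X_S)-y_i^\star|\le B_i/S\qquad\text{for all }i\in[n].
$$

*If also $S\ge2\max_i\lambda_i^\star B_i$, then*

$$
F_\eta(X^\star)-F_\eta(\hat X_S)\le\frac1{S^2}\sum_{i=1}^n(\lambda_i^\star B_i)^2.
$$

For random subsampling of a general mixture, [18, Proposition 3.5] bounds the impact error by $B_i\sqrt{\log(4n/\delta)/(2S)}$ with probability $1-\delta$. The rate $1/S$ is the best possible in general. With $m=K=e(1)=1$, $r\equiv1$, and $n=S+1$, any $S$ components leave some item without impact, whereas its optimal impact is $1/(S+1)$.

## 5 Conclusion

An optimal impact-based ranking policy can have at most $n$ components and, at the same time, a complete description of $O(n)$ words. When users outnumber items, this size is optimal up to a constant factor. The construction rests on the fact that rounding one vector with a shared random number reaches every point of the optimal face, whatever offsets are used to break ties. The same fact turns a single dual vector into an exactly optimal serving rule.

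**Limitations.** Our results are theoretical, and we report no experiments. Theorem 3.3 bounds the stored string. Its decoder works with longer rational numbers, and direct evaluation of the hash function takes $O(n^2)$ field operations per request. The rule of Theorem 4.1 is faster, but exactness may require $q$ very close to one and high numerical precision. Exactness always refers to the given population and relevance scores.

## A Proofs for Exact Compression

We prove the supporting results first, then Theorem 3.3, and then the lower bound.

### A.1 Rounded mixtures

*Proof of Lemma 3.1.* Let $\theta=z^0+\phi\in\Delta(z^0,\pi)$. For $U\in[0,1)$, the number $\lfloor\phi_i+U\rfloor$ equals one if $U\ge1-\phi_i$ and zero otherwise. The rounded vector is therefore one of $z^0,\dots,z^n$, and its index is at least $k$ with probability $\phi_{\pi(k)}$. Telescoping gives (3.2). Since $z^n=z^0+\mathbf 1$, we have $P(z^n)=P(z^0)$, so there are at most $n$ components.

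The map $g$ is affine on each member of a locally finite closed cover of $\mathbb R^n$, so it is continuous. Finally, $t\mapsto P(\lfloor\theta+t\mathbf 1\rfloor)$ has period one, which gives the invariance under shifts. □

### A.2 Covering the face

Fix $D>0$. Call a nonempty set $A\subseteq[n]$ *leading at $\theta$* if $\theta_i\ge\theta_j+D$ for all $i\in A$ and $j\notin A$. In particular, $[n]$ is always leading. The following fixed-point argument is in the style of the Knaster–Kuratowski–Mazurkiewicz lemma [12].

**Lemma A.1 (Covering criterion).** *Let $g:\mathbb R^n\to\mathbb R^n$ be continuous and let $y\in\mathbb R^n$. Suppose that, whenever $A$ is leading at $\theta$, there are positive numbers $(w_i)_{i\in A}$ with*

$$
\sum_{i\in A}w_i\big(g_i(\theta)-y_i\big)\ge0.\tag{A.1}
$$

*Then $g(\theta)\ge y$ for some $\theta\in[0,nD]^n$.*

*Proof.* Map $\theta\in[0,nD]^n$ to the coordinatewise projection of $\theta+y-g(\theta)$ onto this box. Brouwer's theorem gives a fixed point $\theta$. At this point,

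$$
g_i(\theta)<y_i\ \Rightarrow\ \theta_i=nD,\qquad g_i(\theta)>y_i\ \Rightarrow\ \theta_i=0.
$$

Suppose that $g_j(\theta)<y_j$ for some $j$. List the coordinates of $\theta$ in nonincreasing order. Let $A$ contain the indices before the first consecutive gap of size at least $D$, or all indices if there is no such gap. Then $A$ is leading and contains $j$. Every $i\in A$ has $\theta_i\ge nD-(n-1)D>0$, and hence $g_i(\theta)\le y_i$. The inequality is strict for $i=j$, contradicting (A.1). □

*Proof of Proposition 3.2.* Every $P(z)$ sorts by $\lambda$, so

$$
\lambda^\top v(z)=\lambda^\top y\qquad\text{for all }z.\tag{A.2}
$$

Let $A$ be leading at $\theta$ and let $z=\lfloor\theta+U\mathbf 1\rfloor$. Because $D$ is an integer, $z_i\ge z_j+D$ for $i\in A$ and $j\notin A$. Thus $z_i+a_{ui}>z_j+a_{uj}$ for every user $u$. Among items of equal score, $P(z)$ therefore places those in $A$ first.

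Let $\lambda'$ be obtained by multiplying the coordinates of $\lambda$ in $A$ by $1+\delta$. Choose $\delta>0$ small enough to preserve every strict inequality between two scores of a user. Then $P(z)$ also sorts by $\lambda'$, so $\lambda'^\top v(z)\ge\lambda'^\top y$. Subtracting (A.2) and dividing by $\delta$ gives

$$
\sum_{i\in A}\lambda_i\big(v_i(z)-y_i\big)\ge0.
$$

Taking expectations proves (A.1) with $w_i=\lambda_i$. Lemma A.1 now gives $\theta\in[0,nD]^n$ with $g(\theta)\ge y$. By (A.2), $\lambda^\top g(\theta)=\lambda^\top y$. Since $\lambda>0$, it follows that $g(\theta)=y$. □

### A.3 Computing the rounding vector

We use the following form of the ellipsoid method [9, Lemma 6.2.4 and Theorem 6.4.9]. Let $Q\subseteq\mathbb R^n$ be a nonempty rational polytope whose vertices have encoding length at most a known number $\nu$. Suppose that an oracle, given a rational point, either confirms membership in $Q$ or returns a strictly separating hyperplane. Then a rational point of $Q$ can be found in oracle-polynomial time in $n$ and $\nu$.

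*Proof of Proposition 3.5.* Put $\Lambda=\operatorname{diag}(\lambda)$ and $\gamma=1/(m\max_i\lambda_i)$, and define

$$
d(\theta):=\Lambda(g(\theta)-y),\qquad T(\theta):=\theta-\gamma d(\theta).
$$

On $\Delta(z^0,\pi)$, column $\pi(k)$ of the Jacobian $J$ of $g$ is $v(z^k)-v(z^{k-1})$. All impacts lie in $[0,m]$. By (3.4), the diagonal entries of $J$ therefore lie in $[0,m]$, and its other entries are nonpositive. Telescoping gives $J\mathbf 1=v(z^n)-v(z^0)=0$, and (A.2) gives $\mathbf 1^\top\Lambda J=0$.

Hence $\mathrm{Id}-\gamma\Lambda J$ is doubly stochastic. As a convex combination of permutation matrices, it has Euclidean operator norm at most one. Every line segment splits into finitely many pieces, each contained in one simplex, so $T$ is $1$-Lipschitz on $\mathbb R^n$.

Let $Q=\{\theta\in[0,nD]^n:g(\theta)=y\}$, which is nonempty by Proposition 3.2. Every $\bar\theta\in Q$ is fixed by $T$. Expanding $\|T(\theta)-\bar\theta\|^2\le\|\theta-\bar\theta\|^2$ yields

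$$
d(\theta)^\top(\theta-\bar\theta)\ge\frac\gamma2\|d(\theta)\|^2\qquad(\theta\in\mathbb R^n,\ \bar\theta\in Q).\tag{A.3}
$$

If $\theta$ is a convex combination of points of $Q$, averaging (A.3) over those points gives $d(\theta)=0$. Thus $Q$ is convex.

The set $Q$ is also the union of the finitely many polytopes $Q\cap\Delta(z^0,\pi)$ with $z^0\in\{0,\dots,nD-1\}^n$. It is therefore a polytope, and each of its vertices is a vertex of one of these pieces. By (3.2), each piece is defined by a linear system whose encoding length is bounded by a fixed polynomial in the input size. Cramer's rule gives such a bound for the vertices as well.

To separate a rational $\theta$ from $Q$, first test the box constraints. If they hold, evaluate $g(\theta)$ from (3.2), which takes $O(mn)$ sorts. If $d(\theta)=0$, then $\theta\in Q$. Otherwise, (A.3) shows that $d(\theta)$ is the normal of a strictly separating hyperplane. The ellipsoid method now finds a point of $Q$ in polynomial time. □

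### A.4 Recovering the dual optimum

*Proof of Lemma 3.6.* Let $b$ be the impact vector of a tensor that sorts by $\lambda^\star$, so that $\lambda^{\star\top}b=\lambda^{\star\top}y^\star$. Let $C$ be a connected component of the tie graph. Multiply the coordinates of $\lambda^\star$ in $C$ by $1+\delta$. This preserves all ties between scores of a user, because no positive tie crosses the boundary of $C$. For small $|\delta|$ it also preserves all strict inequalities.

The tensor therefore sorts by the perturbed vector for both signs of $\delta$. It follows that $\delta\sum_{i\in C}\lambda_i^\star(b_i-y_i^\star)\ge0$ for both signs. Together with (2.2), this gives

$$
\sum_{i\in C}\lambda_i^\star(\eta+b_i)=\sum_{i\in C}\lambda_i^\star(\eta+y_i^\star)=|C|.
$$

For $i\in C$, set $\mu_i=\lambda_i^\star/\lambda^\star_{\min C}$. This is a product of at most $n-1$ ratios read from the forest labels. Hence

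$$
\lambda_i^\star=\frac{|C|\,\mu_i}{\sum_{j\in C}\mu_j(\eta+b_j)},\qquad y_i^\star=\frac1{\lambda_i^\star}-\eta.\tag{A.4}
$$

Each $b_j$ is a multiple of $2^{-2L}$ in $[0,m]$. Formula (A.4) thus proves the recovery claim. It also shows that each $y_i^\star$ is rational with denominator at most $2^\nu$, where $\nu$ is a fixed polynomial in $n$, $L$, and $\log m$.

It remains to compute $y^\star$ from the instance. The function $F_\eta$ is concave on the product of Birkhoff polytopes $\mathcal X$, and its partial derivatives there are at most $2^L$. Standard convex optimization by the ellipsoid method [9, Chapter 4] finds $X\in\mathcal X$ with welfare within $\epsilon$ of the optimum in time polynomial in $m$, $n$, $L$, and $\log(1/\epsilon)$.

On $[0,m]^n$, the function $\sum_i\log(\eta+y_i)$ is strongly concave with modulus $(m+1)^{-2}$. Therefore

$$
\|I(X)-y^\star\|^2\le2(m+1)^2\epsilon.
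$$

Choose $\epsilon$ so that this distance is less than $2^{-2\nu-1}$. Then $y_i^\star$ is the unique rational with denominator at most $2^\nu$ that lies this close to $I_i(X)$, and continued fractions recover it in polynomial time [9, Section 5.1]. Equation (2.2) gives $\lambda^\star$. □

### A.5 Bounding the unresolved ties

*Proof of Lemma 3.7.* There are at most $mn$ pairs $(r,i)$ consisting of a type and an item. Since $W>\max\{2^L,n\}$, distinct pairs give distinct polynomials $i+\sum_j(2^Lr_j)\beta^j$ in $\beta$, each of degree at most $n$. The probability that two of them agree at the chosen $\beta$ is at most

$$
\binom{mn}2\frac nW\le\frac1{72}.
$$

Condition on a $\beta$ without such a collision. By polynomial interpolation, any $4n$ of the offsets $a(r,i)$ are then independent and uniform on $\{0,\dots,W-1\}$.

A *link* is a pair $(r,\{i,j\})$, where $r$ is a type and $i\ne j$. It is *close at $z$* if

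$$
\big|(z_i+a(r,i))-(z_j+a(r,j))\big|\le1.
$$

Two links are *disjoint* if their types differ or their item sets are disjoint.

Fix $z$ and a family of $2n$ pairwise disjoint links. The family involves $4n$ distinct type–item pairs, so all its links are close at $z$ with probability at most $(3/W)^{2n}$. There are at most $(2nW)^n$ choices of $z\in\{0,\dots,nW\}^n$ and at most $(mn^2)^{2n}$ families. The probability that some family is close at some $z$ is thus at most

$$
(2nW)^n(mn^2)^{2n}\Big(\frac3W\Big)^{2n}=\Big(\frac{18m^2n^5}W\Big)^n\le2^{-n}\le\frac14.
$$

With probability at least $1-\frac1{72}-\frac14>\frac12$, no $z$ in the box has $2n$ pairwise disjoint close links.

Consecutive items in a block form a close link. A block of size $s\ge2$ therefore contains $\lfloor s/2\rfloor\ge s/3$ disjoint close links. Links from different blocks are disjoint as well. On the event above, the total size of the blocks is consequently less than $6n$. □

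### A.6 Correctness and size of the encoding

*Proof of Theorem 3.3.* We analyze Algorithm 1.

*Reconstruction.* The tensor $P(z^0)$ sorts by $\lambda^\star$. By Lemma 3.6, the decoder recovers $\lambda^\star$ and $y^\star$ from the string.

Next let $z\in z^0+\{0,1\}^n$. Consider two items separated by a cut in the ranking of a type under $P(z^0)$. Either their scores differ, or their scores agree and their second keys at $z^0$ differ by at least two. Passing from $z^0$ to $z$ changes the difference of their second keys by at most one. Their relative order is therefore unchanged.

It follows that items outside blocks keep their positions and that every block keeps its interval of positions. Within a block all scores agree, so the order is determined by $z$ and the stored indices and offsets. The stored relevance values, first position, multiplicity, and exposures then determine the block's contribution to $v(z)-v(z^0)$. Summing over blocks, the decoder obtains $v(z^1),\dots,v(z^n)$.

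*Exactness and support.* By (3.2), the conditions $\theta'\in\Delta(z^0,\pi)$ and $g(\theta')=y^\star$ form a linear system known to the decoder. The encoder's $\theta$ satisfies it, so the decoder finds a solution $\theta'$. On the users of the instance, Step 5 returns exactly $P(\lfloor\theta'+U\mathbf 1\rfloor)$. The induced policy has impact vector $y^\star$, and it has at most $n$ components by Lemma 3.1.

*Size.* Put $w=L+\log_2(mn)$, so that $\log W=O(w)$. The hash function is specified by $4n+2$ integers of $O(w)$ bits. The coordinates of $z^0$ are at most $nW$, and those of $2^{2L}v(z^0)$ are integers of size at most $2^{2L}m$. The exposures, the permutation, the forest, and the scalar parameters take $O(nw)$ bits. There are fewer than $3n$ blocks with fewer than $6n$ triples in all, and each block header and each triple takes $O(w)$ bits. Making the fields self-delimiting costs a constant factor. The total is $O(nw)$.

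*Running time.* The prime $W$ is found in expected polynomial time by sampling and deterministic primality testing. The rest of Step 1 takes polynomial time by Lemma 3.6. Each trial in Step 2 takes polynomial time by Proposition 3.5, and it succeeds with probability at least $1/2$ by Lemma 3.7. The encoder checks success, so its output is always valid.

The decoder evaluates (A.4), solves a linear program of size polynomial in $n$ and $w$, evaluates the hash function, and sorts. It uses $U$ only in comparisons with $n$ rational thresholds. Its running time is polynomial in $n$ and $w$. □

### A.7 Tightness of the storage bound

*Proof of Proposition 3.4.* Write $e_1=e(1)$, $e_2=e(2)$, $d=e_1-e_2>0$, and $p=\lfloor n/2\rfloor$. Fix one output string for each instance, and let $N$ be the number of distinct strings. We bound $N$ using two families of instances. In both, users that are not described have zero relevance for all items.

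*Precision.* Let $s=\lfloor m/n\rfloor\ge m/(2n)$. For each $j\in[p]$, choose $b_j\in2^{-L}\mathbb Z\cap[0,cs]$. Create $s$ users with relevance vector $\mathbf 1_{\{2j-1,2j\}}$. Create $s$ further users who value only item $2j$, with $L$-bit relevance values summing to $b_j$. This uses $2sp\le m$ users.

The total impact of items $2j-1$ and $2j$ is at most $s(e_1+e_2)+e_1b_j$. This total is attained and divided equally if all users put their relevant items on top and each of the first $s$ users gives item $2j-1$ expected exposure

$$
x_j=\frac{e_1+e_2}2+\frac{e_1b_j}{2s}\in[e_2,e_1].
$$

By monotonicity and strict concavity, $y^\star_{2j-1}=sx_j$.

The $s$ users who value item $2j-1$ present the same input to the decoder. An exact string must therefore give this item expected exposure $x_j$ on input $\mathbf 1_{\{2j-1,2j\}}$. Hence the string determines $(b_1,\dots,b_p)$. Each $b_j$ has at least $cs2^L$ possible values, so

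$$
N\ge\Big(\frac{c\,2^Lm}{2n}\Big)^p.\tag{A.5}
$$

*Order.* Let $\tau$ be a permutation of $[n]$. For $k\in[n-1]$, user $k$ has relevance vector $\mathbf 1_{\{\tau(k),\tau(k+1)\}}$. Two more users have relevance vectors $\mathbf 1_{\{\tau(1)\}}$ and $\mathbf 1_{\{\tau(n)\}}$. This uses $n+1\le m$ users.

The total impact is at most $(n-1)(e_1+e_2)+2e_1=n(e_1+e_2)+d$. Suppose that every user puts the relevant items on top and that user $k$ ranks $\tau(k)$ first with probability $k/n$. Then every item has impact $e_1+e_2+d/n$, so this constant vector is $y^\star$.

Any optimal policy attains the maximum total impact. The two additional users must thus contribute $e_1$ each, and each user $k\in[n-1]$ must contribute $e_1+e_2$. Induction along the path now shows that user $k$ gives item $\tau(k)$ expected exposure exactly $e_2+kd/n$.

Fix a string. Let $E_k$ be the set of ordered pairs $(i,j)$ with $i\ne j$ for which the decoder, on input $\mathbf 1_{\{i,j\}}$, gives item $i$ expected exposure $e_2+kd/n$. These sets are disjoint because $d>0$. If the string is exact for $\tau$, then $(\tau(2j-1),\tau(2j))\in E_{2j-1}$ for every $j\in[p]$, and these pairs determine $\tau$. By the arithmetic–geometric mean inequality, one string is exact for at most

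$$
\prod_{j=1}^p|E_{2j-1}|\le\Big(\frac{n(n-1)}p\Big)^p\le(2n)^{n/2}
$$

permutations. Using $n!\ge n^n\exp(-n)$, we get $N\ge n!/(2n)^{n/2}\ge(n/15)^{n/2}$. Since also $N\ge1$,

$$
N\ge(n/15)^p.\tag{A.6}
$$

Multiplying (A.5) and (A.6) gives $N^2\ge(c\,2^Lm/30)^p$. There are fewer than $2^{\ell+1}$ strings of length at most $\ell$, so some string has length at least $\log_2N-1$. This proves (3.5). □

## B Proofs for Dual Deployment

### B.1 A single dual vector

*Proof of Theorem 4.1.* The support bound and the normalization $\theta_n=0$ follow from Lemma 3.1.

*Exactness for small $q$.* Let $y$ be Pareto optimal. It solves the linear program $\max\{\mathbf 1^\top y':y'\in\mathcal K,\ y'\ge y\}$. If $\xi\ge0$ is an optimal multiplier for the constraints $y'\ge y$, then $y\in\mathcal F(\mathbf 1+\xi)$. Since $\mathcal K$ has finitely many faces, finitely many faces $\mathcal F(\lambda)$ with $\lambda>0$ cover the Pareto frontier. It suffices to find a threshold $q_0$ for each of these $\lambda$ and take the smallest.

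Fix such a $\lambda$. Choose $\rho>1$ so that any two distinct positive scores of the same user differ by a factor of at least $\rho$. Set $q_0=\rho^{1/(n+1)}$ and let $1<q\le q_0$. Define

$$
\ell_i=\lceil\log_q\lambda_i\rceil,\qquad a_{ui}=\ell_i-\log_q\lambda_i\in[0,1).
$$

Given $y\in\mathcal F(\lambda)$, apply Proposition 3.2 with these offsets and $D=1$. It gives $\theta\in[0,n]^n$ at which the tie-breaking rule $P$ has expected impact $y$.

Every rounded vector $z$ lies in $\{0,\dots,n\}^n$, and

$$
q^{\ell_i+z_i}r(u,i)=q^{z_i+a_{ui}}\,\lambda_ir(u,i),\qquad 1\le q^{z_i+a_{ui}}<\rho.
$$

The additional factor preserves every strict inequality between scores. Items with equal positive scores are ordered by $z_i+a_{ui}$ and then by index. Thus $P_q(\ell+z)$ and $P(z)$ put every item of positive relevance in the same position, and they have the same impact vector. Since $\ell$ is integral, $I(X^{q,\ell+\theta})=y$.

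*Approximation for every $q$.* If all relevance values vanish, there is nothing to prove. Otherwise choose a positive integer $D$ such that $q^D$ exceeds the ratio of the largest to the smallest positive relevance value. Let $v$ and $g$ refer to the dual rule, and fix $y\in\mathcal K$.

Suppose that $A$ is leading at $\theta$, and let $z=\lfloor\theta+U\mathbf 1\rfloor$. Then $z_i\ge z_j+D$ for $i\in A$ and $j\notin A$. In $P_q(z)$, every item of $A$ with positive relevance therefore precedes all items outside $A$. Hence $P_q(z)$ sorts by the vector that equals $q^{z_i}$ on $A$ and zero elsewhere. Using $\theta_i+U-1<z_i\le\theta_i+U$, we obtain

$$
q^U\sum_{i\in A}q^{\theta_i}v_i(z)\ \ge\ \sum_{i\in A}q^{z_i}v_i(z)\ \ge\ \sum_{i\in A}q^{z_i}y_i\ \ge\ q^{U-1}\sum_{i\in A}q^{\theta_i}y_i.
$$

Divide by $q^U$ and take expectations. This gives (A.1) for the target $y/q$ with $w_i=q^{\theta_i}$. Lemma A.1 yields $\theta$ with $g(\theta)\ge y/q$. □

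### B.2 Regular subsampling

*Proof of Proposition 4.2.* The dual rule satisfies (3.4) for the same reason as the tie-breaking rule. Fix $i$ and put $h(t)=v_i(\lfloor\theta+t\mathbf 1\rfloor)$. This function has period one. Every rounded vector persists on an interval of positive length, so every tensor $P_q(\lfloor\theta+t\mathbf 1\rfloor)$ is a component with positive weight. In particular, $0\le h\le B_i$.

On $[-\theta_i,1-\theta_i)$, the $i$-th rounded coordinate is constant and the others are nondecreasing. By (3.4), $h$ is nonincreasing there. Divide this interval into $S$ half-open intervals of length $1/S$. Each contains exactly one point of $\mathbb Z/S$, and the value of $h$ at that point differs from its average over the subinterval by at most its oscillation there. By monotonicity, these oscillations sum to at most $B_i$. Periodicity now gives

$$
|I_i(\hat X_S)-y_i^\star|=\Big|\frac1S\sum_{s=0}^{S-1}h(s/S)-\int_0^1h(t)\,dt\Big|\le\frac{B_i}S.
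$$

The impact vector of the full mixture lies on the face $\mathcal F(\lambda^\star)$. So does that of every component with positive weight, and hence so does $I(\hat X_S)$. The numbers $x_i=\lambda_i^\star(I_i(\hat X_S)-y_i^\star)$ therefore sum to zero. Under the stated condition on $S$, they satisfy $|x_i|\le1/2$. Since $\log(1+x)\ge x-x^2$ on this range,

$$
F_\eta(X^\star)-F_\eta(\hat X_S)=-\sum_{i=1}^n\log(1+x_i)\le\sum_{i=1}^nx_i^2\le\frac1{S^2}\sum_{i=1}^n(\lambda_i^\star B_i)^2.\qquad\square
$$
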